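# Exact Delayed Bayesian Filtering over Time-Varying Networks using Constant Bandwidth and Knowledge of Current Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that $m$ sensing agents can reproduce the centralized Bayesian filter exactly, with a delay that depends only on $m$, while each link carries a number of probability density functions (pdfs) per time step that does not grow with $m$. The target and sensor models may be nonlinear and non-Gaussian. The graph may change arbitrarily at every step, provided it stays strongly connected. We assume conditionally independent measurements, a common prior and target model, indexed agents that know $m$ and their current out-neighbors, and message headers of $O(m^3)$ bits. On bidirectional graphs, three pdfs per link in each direction suffice, with delay $\exp(O(\log^3 m))$. On directed graphs, one pdf per agent suffices, with delay $O(m^{12}2^m)$. With longer delays, the average number of pdfs per agent can be brought arbitrarily close to $1-1/m$. This rate is asymptotically optimal on large finite state spaces among twice continuously differentiable protocols with measurement-independent schedules, even on a fixed complete graph. The delay bounds establish feasibility and are too large for practical use.

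## I. Introduction

In this paper, the *centralized posterior* is the conditional pdf of a target's state given the measurements of all agents in a network. The *bandwidth* of a distributed filter is the number of pdfs it communicates in one time step. Pdfs are large objects, so we ask whether the centralized posterior can be computed with a bandwidth that does not depend on the size of the network.

The Bayesian consensus filter (BCF) of Bandyopadhyay and Chung [1] and the filter of Battistelli and Chisci [2] combine local posteriors by repeated logarithmic opinion pooling. The limit is a geometric average, which generally differs from the centralized posterior. Consensus on likelihoods [3] has the correct limit. However, it needs at least as many loops per step as the diameter of the graph before every sensor influences every agent.

In [4], Bandyopadhyay and Chung pose the problem of approaching the centralized posterior on a time-varying network with one exchange per step. Their algorithm reaches an error ball around the joint likelihood when successive likelihoods are nearly equal. Kayaalp *et al.* [5] bound the gap to the centralized posterior on a fixed graph, for finite-state targets with a contracting transition kernel. Neither method is exact in general.

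Exact fusion is classical on a fixed tree [6]. On a graph that changes at every step [7], network coding delivers $m$ long messages to every agent in $O(m)$ rounds [8]. This gives an exact filter with delay $O(m)$ and needs no knowledge of neighbors, but its bandwidth is of order $m$. Repeated aggregation is studied in [9] for graphs that stay fixed over intervals. Impossibility results for a single online aggregation, in which each node transmits once, are given in [10]. To our knowledge, no published method is exact on arbitrarily changing graphs at a bandwidth independent of $m$.

The difficulty comes from process noise. Likelihoods from different instants are separated by prediction steps, so they cannot simply be multiplied together. Every instant therefore creates a new product of $m$ functions. A spanning tree computes such a product cheaply from its leaves inward, but the tree may disappear when the computation is half done.

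### A. Paper Contributions and Organization

All results use Assumptions 1–3 of Section II. In particular, each agent knows who will hear it before it transmits.

The first contribution is an exact filter for connected bidirectional graphs. It uses **three pdfs per link in each direction and has quasi-polynomial delay** (Theorem 6). No statistical model or dwell time is imposed on the graphs. The algorithm runs on $O(\log^2 m)$ time scales at once, each following the spanning tree of an outdated graph. The main new tool, Lemma 4, shows that outdated trees cannot be expensive on average over the scales.

The second contribution determines the bandwidth needed per agent. On strongly connected (SC) digraphs, **one pdf per agent per step**, the pdf traffic of a single BCF loop, suffices with exponential delay (Theorem 7). The average rate can approach $1-1/m$. Theorem 8 shows that smooth protocols need this rate, in the limit of large state spaces, on any graph. Thus, if delay is unrestricted, unpredictable topology costs no pdf bandwidth.

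Several ingredients are borrowed:

- Backpressure routing is due to [11]. It was developed for adversarial networks and for sets of destinations in [12], [13].
- Queues indexed by subsets of nodes are used for broadcast in [14], and queueing methods for in-network computation appear in [15].
- Dividing the work among $m$ roots is the reduce-scatter idea [16].
- The cost (4) below is that of the greedy online Steiner tree [17].
- Averaging over time scales is in the spirit of the local repetition lemma of [18].
- The lower bound adapts Abelson's mixed-derivative method [19].

Section III combines a finite batch of likelihoods. Section IV gives the filters and the lower bound, and Section V contains an example.

### B. Notation

The set of agents is $\mathcal V=\{1,\dots,m\}$, with $m\ge2$. The subscript $k$ denotes time and the superscript $j$ denotes an agent. The graph at time $k$ is $\mathcal G_k$. An *instant* is the time at which a measurement was taken. A *round* is a time step of communication. In Section III, rounds are numbered $t=1,2,\dots$ from the start of the computation. We write $D_{KL}$ for Kullback–Leibler divergence and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. All ties are broken by a fixed common rule.

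## II. Preliminaries

This section fixes the models, states the problem, and records two elementary facts.

**Assumption 1.** The target $\boldsymbol x_k$ is a Markov process with transition densities on a space $\mathcal X$ of finite measure $\mu$. Its prior and transition densities are known to all agents. Given the trajectory, the measurements $\boldsymbol z_k^j$ are independent, and the law of $\boldsymbol z_k^j$ depends only on $\boldsymbol x_k$. Agent $j$ knows its own bounded likelihood $\mathcal L_k^j(\boldsymbol x)=p_k^j(\boldsymbol z_k^j\mid\boldsymbol x)$. □

**Assumption 2.** Every $\mathcal G_k$ is SC. The sequence is otherwise arbitrary and may be chosen by an adversary who knows the algorithm. Messages travel one hop per time step and arrive without error. □

**Assumption 3.** Each agent knows $m$, its own index, and the time. Before transmitting, it knows the indices of its current out-neighbors. Besides pdfs, every link carries a header of $O(m^3)$ bits per step. Local memory and computation are unrestricted. □

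The header size does not depend on the state space or on the representation of the pdfs.

### A. Problem Statement

Let $\boldsymbol z_k=(\boldsymbol z_k^1,\dots,\boldsymbol z_k^m)$. The joint likelihood and the centralized posterior satisfy

$$
\mathcal L_k=\prod_{j=1}^m\mathcal L_k^j,\qquad
\mathcal F_k(\boldsymbol x)\propto\mathcal L_k(\boldsymbol x)\int_{\mathcal X}p_k(\boldsymbol x\mid\boldsymbol x')\,\mathcal F_{k-1}(\boldsymbol x')\,d\mu(\boldsymbol x'). \tag{1}
$$

**Definition 1** *(Exact filter).* A distributed filter is *exact with delay $D$* if there is a deterministic function $\tau$, with $\max(0,k-D)\le\tau(k)\le k$, such that every agent knows $\mathcal F_{\tau(k)}$ at the end of step $k$. □

**Definition 2** *(Factor).* A *factor* of instant $k$ is a product of some of the likelihoods $\mathcal L_k^1,\dots,\mathcal L_k^m$. Constants cancel in (1), so a factor can be normalized and counts as one pdf. □

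Outside the flooding procedure below, an agent that sends a factor gives it up. The product of all factors of instant $k$ in the network is therefore always $\mathcal L_k$.

### B. Bayesian Filter with Delayed Network Measurements

To estimate the current state, agent $j$ starts from $\mathcal F_{\tau(k)}$ and runs (1) up to time $k$ with its own likelihoods. Call the result $\hat{\mathcal F}_k^j$.

**Proposition 1.** *Under Assumption 1, for an exact filter, $\hat{\mathcal F}_k^j$ is the conditional pdf of $\boldsymbol x_k$ given $\boldsymbol z_{1:\tau(k)}$ and $\boldsymbol z^j_{1:k}$. Moreover,*

$$
\mathbb E\,D_{KL}(\mathcal F_k\,\|\,\hat{\mathcal F}_k^j)\le\sum_{s=\tau(k)+1}^{k}I(\boldsymbol x_s;\boldsymbol z_s\mid\boldsymbol z_{1:s-1}). \tag{2}
$$

*Proof:* The first claim is Bayes' rule. Write $\tau=\tau(k)$. The left side of (2) equals $I(\boldsymbol x_k;\boldsymbol z_{\tau+1:k}\mid\boldsymbol z_{1:\tau},\boldsymbol z^j_{\tau+1:k})$. By the chain rule, this is at most
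$$I(\boldsymbol x_k;\boldsymbol z_{\tau+1:k}\mid\boldsymbol z_{1:\tau})=\sum_{s=\tau+1}^k I(\boldsymbol x_k;\boldsymbol z_s\mid\boldsymbol z_{1:s-1}).$$
Given $\boldsymbol x_s$, the measurement $\boldsymbol z_s$ is independent of $(\boldsymbol x_k,\boldsymbol z_{1:s-1})$. Data processing gives (2). ∎

If the information gained per step tends to zero, then so does the left side of (2). In that case an exact delayed filter also approaches the *current* centralized posterior.

### C. Flooding

**Lemma 2.** *Under Assumptions 2 and 3:*

*(i) Using only the headers, every agent knows all graphs up to $\mathcal G_{t-m}$ at the start of round $t$.*

*(ii) Any collection of at most $n$ pdfs with distinct tags can be delivered to all agents in $nm$ rounds, with one pdf broadcast per agent per round.*

*Proof:* If all agents that know an item forward it, strong connectivity informs a new agent in every round. Everyone is informed within $m-1$ rounds. For (i), forward all known out-neighbor lists of the last $m$ rounds, which takes $O(m^3)$ bits.

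For (ii), use $n$ blocks of $m$ rounds. Each agent broadcasts the pdf with the smallest tag among those it knows that were not delivered in an earlier block. The smallest outstanding pdf reaches everyone during the block. ∎

The schedules below are deterministic functions of the graphs. By (i), every agent can reconstruct all counters in the network as they were $m$ rounds earlier.

## III. Combining Likelihood Functions

In this section, each agent starts with its likelihoods for a batch of $K$ instants. The objective is to form the $K$ joint likelihoods in a number of rounds proportional to $K$.

### A. Combining on SC Digraphs

Fix an integer $g\ge3m$, and set
$$F=(m-1)g,\qquad n=4m^6F^22^m,\qquad K=nmg.$$
Divide the batch into $m$ consecutive blocks of $ng$ instants. Agent $\rho$ is the *root* of block $\rho$.

The *state* of an instant is $s=(\rho,S)$, where $\rho$ is its root and $S$ is the set of other agents that hold a factor of it. The initial state is $s_\rho=(\rho,\mathcal V\setminus\{\rho\})$. The instant is *finished* when $S$ is empty. If $a\in S$ sends its factor to $b$, then $b$ multiplies it into any factor of that instant it already holds. The state becomes
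$$s^{ab}=\big(\rho,\ (S\cup\{b\})\setminus\{a,\rho\}\big).$$

Instants are admitted to the computation gradually. For unfinished $s$, let $Q(s)$ be the number of admitted instants in state $s$. For finished $s$, set $Q(s)=0$.

---

**Algorithm 1** Combining a batch on SC digraphs

Start with no admitted instants. Repeat steps 1–5 for $n$ frames.

1. For every ordered pair $a\ne b$, compute $w(a,b)=\max\,[Q(s)-Q(s^{ab})]$ over states $s=(\rho,S)$ with $a\in S$.
2. For every pair with $w(a,b)\ge m^2F$, reserve $F$ instants in a maximizing state. Make all reservations disjoint.
3. In each of the next $F$ rounds, agent $a$ selects the out-neighbor $b$ with the largest $w(a,b)$. If this pair has a reservation, $a$ sends its factor of the next reserved instant to $b$.
4. Send only headers for $m$ rounds.
5. Admit $g$ new instants from every block.

After the last frame, flood all factors not held by their roots, using Lemma 2(ii) with $n$ blocks.

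---

Step 4 makes all states known to everyone before the next frame. Step 2 is feasible because there are fewer than $m^2$ pairs and each selected state contains at least $m^2F$ instants.

**Theorem 3** *(Combining on SC Digraphs).* *Under Assumptions 1–3, Algorithm 1 gives every root the joint likelihoods of its block in $n(F+2m)$ rounds. Each agent transmits at most one pdf per round, and at most $n(F+m)$ pdfs in total.*

*Proof:* We must show that at most $n$ factors remain to be flooded. Let $\Phi=\frac12\sum_sQ(s)^2$. Consider one frame, with $Q$ evaluated at its start.

In a round of step 3, let $u_a$ be the largest $w(a,b)$ over the out-neighbors $b$ of $a$. For each $\rho$, the current graph contains a spanning tree directed toward $\rho$. Moving factors along this tree, children before parents, leads from $s_\rho$ to a finished state. Telescoping $Q$ along these moves gives $Q(s_\rho)\le\sum_{a\ne\rho}u_a$. Summing over $\rho$ and over the $F=(m-1)g$ rounds gives

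$$
g\sum_\rho Q(s_\rho)\le\sum_{\text{rounds}}\sum_a u_a. \tag{3}
$$

Each instant moves at most once in the frame. The first-order change of $\Phi$ is therefore the left side of (3), minus the weights $u_a$ of the transmissions made. An agent stays silent only if $u_a<m^2F$, and this happens at most $mF$ times. By (3), the first-order change is at most $m^3F^2$.

The absolute changes of the counters sum to at most $2mF+mg\le3mF$. Hence $\Phi$ increases by at most
$$m^3F^2+\tfrac12(3mF)^2\le4m^3F^2$$
per frame. After $n$ frames, $\sum_sQ(s)^2\le8m^3F^2n$.

There are at most $m2^{m-1}$ states, and an unfinished instant has at most $m$ factors. By Cauchy–Schwarz, the number of factors to be flooded is at most
$$m\sqrt{m2^{m-1}\cdot8m^3F^2n}=n.\qquad∎$$

### B. The Cost of an Outdated Order

Algorithm 1 needs an exponential batch because it keeps a counter for every set of holders. To avoid this, we let the agents give up their factors in a prescribed order.

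**Definition 3** *(Cost of an order).* Let $\sigma=(v_1,\dots,v_m)$ be an ordering of $\mathcal V$, and let $A_r=\{v_{r+1},\dots,v_m\}$. For a pseudometric $d$ on $\mathcal V$, define

$$
C(\sigma,d)=\sum_{r=1}^{m-1}d(v_r,A_r),\qquad d(v,A)=\min_{u\in A}d(v,u). \tag{4}
$$
□

If $\sigma$ lists the vertices of a rooted spanning tree with children before parents, then $C(\sigma,d)$ is at most the length of that tree. After the network changes, the same order can cost a factor of order $\log m$ more than a spanning tree (Section V). The next lemma shows that this loss cannot recur throughout a long decreasing sequence of pseudometrics. Set

$$
J=\lceil\log_{9/8}(20m)\rceil,\qquad\Lambda=(2000J)^2=O(\log^2m). \tag{5}
$$

**Lemma 4** *(Outdated Orders).* *Let $d_1\ge d_2\ge\dots\ge d_{\Lambda+1}$ be pseudometrics on $\mathcal V$. Suppose some spanning tree on $\mathcal V$ has $d_1$-length at most $W$. For every $\mathcal I\subseteq\{1,\dots,\Lambda\}$ and all orders $\sigma_i$, $i\in\mathcal I$,*

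$$
\sum_{i\in\mathcal I}C(\sigma_i,d_i)\le\frac52\sum_{i\in\mathcal I}C(\sigma_i,d_{i+1})+\frac{\Lambda W}{10}. \tag{6}
$$

*Proof:* We may assume $W>0$. Let $i\in\mathcal I$, let $v$ be a vertex that is not last in $\sigma_i$, and let $A$ be the set of vertices after it. Call $(i,v)$ a *defect* if
$$d_i(v,A)>\tfrac52\,d_{i+1}(v,A).$$
Its *size* is $d_i(v,A)$, which is at most $W$. It suffices to show that the sizes of all defects sum to at most $\Lambda W/10$.

Defects of size at most $W/(20m)$ contribute at most $\Lambda W/20$. Every other defect has size in $(r,9r/8]$ for one of the $J$ values $r=W(8/9)^s$, $1\le s\le J$. Fix such an $r$, and consider only the defects in this class.

Walk around the spanning tree, crossing each edge twice. Cut this walk into pieces of length $r/30$, and group the vertices by the piece in which they first appear. This partitions $\mathcal V$ into
$$M\le60W/r+1\le61W/r$$
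nonempty *cells*. Each cell has diameter at most $r/30$ in every $d_i$.

Call a cell $Y$ an *$i$-neighbor* of a cell $X$ if $d_i(x,y)\le9r/20$ for some $x\in X$ and $y\in Y$. Let $n_i(X)$ count the $i$-neighbors of $X$. This count is at least one and is nondecreasing in $i$. Write $X(v)$ for the cell of $v$. We use two facts.

*(a) The cells of distinct defects $(i,v)$ and $(i,v')$ have no common $i$-neighbor.* Suppose $v$ precedes $v'$ in $\sigma_i$. Since the size of $(i,v)$ exceeds $r$, we have $d_i(v,v')>r$. A common neighbor would give
$$d_i(v,v')\le3\cdot\frac r{30}+2\cdot\frac{9r}{20}=r,$$
a contradiction. In particular, a cell contains at most one defect for each $i$.

*(b) If $(i,v)$ is a defect, then $n_{i+1}(X(v))\ge n_i(X(v))+1$.* Some vertex $u$ after $v$ satisfies
$$d_{i+1}(v,u)<\frac25\cdot\frac{9r}8=\frac{9r}{20}.$$
So $X(u)$ is an $(i+1)$-neighbor of $X(v)$. It is not an $i$-neighbor, since that would give $d_i(v,u)\le2r/30+9r/20<r$.

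Let $k_X$ be the number of defects, over all $i$, whose vertex lies in $X$. By (b), the values of $n_i(X)$ at these defects are at least $1,2,\dots,k_X$. By (a), the values $n_i(X(v))$ sum to at most $M$ over the defects with a fixed $i$. Therefore
$$\sum_X\frac{k_X^2}{2}\le\sum_{\text{defects }(i,v)}n_i(X(v))\le\Lambda M.$$
By Cauchy–Schwarz, the class contains at most $M\sqrt{2\Lambda}$ defects. Their total size is at most
$$\frac{9r}{8}\cdot\frac{61W}{r}\sqrt{2\Lambda}\le100W\sqrt\Lambda.$$
By (5), the $J$ classes together contribute at most $100JW\sqrt\Lambda=\Lambda W/20$. ∎

### C. Combining on Bidirectional Graphs

We now assume that every link is bidirectional. The algorithm has $\Lambda$ *levels*, which share the links. Set

$$
P=200\Lambda m^4,\qquad\lambda=\frac3{8\Lambda},\qquad R=P^{4\Lambda+1},\qquad K=\frac{9R}{25}, \tag{7}
$$

$$
L_i=P^{4i-3},\qquad H_i=P^{4i-2},\qquad T_i=P^{4i-1},\qquad E_i=P^{4i}. \tag{8}
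$$

The numbers $K$, $\lambda T_i$ and $R/(20m)$ are integers. The lengths $L_i$ are used only in the proof.

**Epochs and cohorts.** Level $i$ divides rounds $1,\dots,R$ into *epochs* of $E_i$ rounds. Each epoch consists of $P$ *slots* of $T_i$ rounds. The first epoch is idle. Every later epoch is assigned $P-m$ *cohorts*, each of $\lambda T_i$ instants. The total number of places is
$$\sum_{i=1}^\Lambda\Big(\frac R{E_i}-1\Big)(P-m)\lambda T_i\ge\frac{3R}8\Big(1-\frac1P\Big)\Big(1-\frac mP\Big)\ge K.$$
The batch is assigned to these places in advance. Unused places are filled with constant likelihoods.

**Jobs.** Each non-idle epoch uses one order $(v_1,\dots,v_m)$ with $v_m=1$, chosen in Algorithm 2. For cohort $q\in\{1,\dots,P-m\}$ and each $r\in\{1,\dots,m-1\}$, there is a *job* with source $v_r$ and destination set $A_r$. It is active during slot $q+r-1$. Thus a level has at most one active job for each $r$, and all its active jobs use the same order.

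Each agent keeps a *resident factor* for every instant, initially its own likelihood. During a job, the source releases its resident factors of the cohort into a queue at rate $\lambda$. That is, it has released $\lfloor\lambda u\rfloor$ of them after $u$ rounds.

A released factor that reaches an agent in $A_r$ is multiplied into that agent's resident factor of the same instant. That resident factor is still present, because its own release comes in a later slot or never. At an agent outside $A_r$, the factor joins that agent's queue for the job. Factors still queued when the job ends are *stranded* and stay where they are.

**Heights.** Let $Q_a^c(t)$ be the length of the queue of job $c$ at agent $a$ at the start of round $t$. At the source, we add the fractional part of $\lambda u$, so that releases raise the height by exactly $\lambda$ per round. Heights are zero on the destination set and before the job begins. For a job of level $i$, write $H_c=H_i$.

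The *price* of a link $\{a,b\}$ of $\mathcal G_t$, and the total price of round $t$, are

$$
w_t(a,b)=\max_{c\text{ active in round }t}\frac{|Q_a^c(t-m)-Q_b^c(t-m)|}{H_c},\qquad
W_t=\sum_{\{a,b\}\in\mathcal G_t}w_t(a,b). \tag{9}
$$

An empty maximum is zero. By Lemma 2(i), both ends of a link can evaluate its price.

---

**Algorithm 2** Combining a batch on bidirectional graphs

For $t=1,\dots,R$:

1. For each level that starts a non-idle epoch, consider the rounds of its previous epoch except the last $m$. Let $t^\star$ minimize $W_{t^\star}$ among them. Take a spanning tree of $\mathcal G_{t^\star}$ rooted at agent 1, and order the agents with children before parents.
2. On each link, select a job $c$ attaining the maximum in (9), if any job is active. Let $a$ be the end with the larger $Q_a^c(t-m)$. If $Q_a^c(t)\ge m$, then $a$ sends one queued factor of job $c$ across the link.
3. Make the releases of all active jobs, and strand the queues of the jobs that end.

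After round $R$, flood the stranded factors, using Lemma 2(ii) with $R/(20m)$ blocks.

---

An agent has fewer than $m$ links, so the test in step 2 ensures that it has enough factors. Every height changes by at most $m$ per round.

**Theorem 5** *(Combining on Bidirectional Graphs).* *Under Assumptions 1–3 with bidirectional links, Algorithm 2 gives agent 1 all $K$ joint likelihoods in $21R/20\le3K-m$ rounds. Each link carries at most one pdf per round in each direction.*

*Proof:* After round $R$, every factor is either stranded or resident at agent 1. It suffices to show that at most $R/(20m)$ factors are stranded.

*Step 1: Change of energy in one round.* Let $\Delta_t$ be the increase during round $t$ of
$$\sum_{c}\sum_{a}\frac{(Q_a^c)^2}{2H_c}.$$
Here $c$ ranges over the jobs active in that round, and the increase is measured before any stranding. Let $v(c)$ be the source of job $c$.

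Releases contribute $\lambda\sum_cQ^c_{v(c)}(t)/H_c$ to the first-order change. A transmission from $a$ to $b$ contributes $-(Q_a^c(t)-Q_b^c(t))/H_c$. Heights at times $t$ and $t-m$ differ by at most $m^2$, so this contribution is at most
$$-w_t(a,b)+2m^2/H_1.$$
If the test in step 2 fails, then $w_t(a,b)\le(m+m^2)/H_1$. The same bound therefore holds for a silent link.

The absolute changes of all heights sum to at most $m(m-1)+\lambda\Lambda m\le m^2$, and each is at most $m$. So the second-order change is at most $m^3/(2H_1)$. There are at most $m^2/2$ links, and $H_1=P^2\ge mP$. Hence

$$
\Delta_t\le\lambda\sum_c\frac{Q^c_{v(c)}(t)}{H_c}-W_t+\frac{2m^3}{P}. \tag{10}
$$

*Step 2: Heights of the sources.* For $i=1,\dots,\Lambda+1$, form the graph of all links present in some round $s$ with $\max(1,t-L_i)\le s\le t$. Give each link its smallest price among those rounds. Let $d_{i,t}$ be the shortest-path pseudometric of this graph. Then $d_{1,t}\ge\dots\ge d_{\Lambda+1,t}$, and every spanning tree of $\mathcal G_t$ has $d_{1,t}$-length at most $W_t$.

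Let $c$ be a level-$i$ job active in round $t$, and let $\{a,b\}$ be present in one of these rounds $s$. Then
$$|Q_a^c(s-m)-Q_b^c(s-m)|\le H_i\,w_s(a,b).$$
This follows from (9) if $c$ was active in round $s$. Otherwise $c$ had not begun, and both heights are zero.

Between rounds $s-m$ and $t$, each height changes by at most $m(L_i+m)\le2mL_i$. Since $H_i=PL_i$,
$$\frac{|Q_a^c(t)-Q_b^c(t)|}{H_i}\le w_s(a,b)+\frac{4m}P.$$
Sum this along a shortest path from the source to the destination set $A$, where the height is zero. The links of the path need not have appeared in any particular order. We obtain
$$\frac{Q^c_{v(c)}(t)}{H_i}\le d_{i,t}(v(c),A)+\frac{4m^2}P.$$

Let $\mathcal I_t$ be the set of levels that are past their first epoch, and let $\sigma_{i,t}$ be their current orders. The active jobs of level $i$ correspond to distinct terms of $C(\sigma_{i,t},d_{i,t})$. There are at most $\Lambda m$ active jobs, so (10) becomes

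$$
\Delta_t\le\lambda\sum_{i\in\mathcal I_t}C(\sigma_{i,t},d_{i,t})-W_t+\frac{6m^3}P. \tag{11}
$$

*Step 3: Averaging over levels and time.* Let $t^\star(i,t)$ be the round whose spanning tree produced $\sigma_{i,t}$. We have $t-t^\star(i,t)\le2E_i\le L_{i+1}$. So the links of that tree, at their prices in that round, are available to $d_{i+1,t}$. Therefore
$$C(\sigma_{i,t},d_{i+1,t})\le W_{t^\star(i,t)}.$$
Lemma 4 now gives

$$
\sum_{i\in\mathcal I_t}C(\sigma_{i,t},d_{i,t})\le\frac52\sum_{i\in\mathcal I_t}W_{t^\star(i,t)}+\frac{\Lambda W_t}{10}. \tag{12}
$$

The value $W_{t^\star(i,t)}$ is used for $E_i$ rounds. It is the minimum over $E_i-m$ rounds of the preceding epoch. Since $E_i/(E_i-m)\le1.01$, every level satisfies
$$\sum_{t:\,i\in\mathcal I_t}W_{t^\star(i,t)}\le1.01\sum_{t=1}^RW_t.$$
Sum (11) over $t$, and use (12) and $\lambda\Lambda=3/8$:

$$
\sum_{t=1}^R\Delta_t\le\Big[\frac38\,(2.525+0.1)-1\Big]\sum_{t=1}^RW_t+\frac{6m^3R}P\le\frac{6m^3R}P. \tag{13}
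$$

*Step 4: Stranded factors.* Let $\bar Q_a^c$ be the final height of job $c$ at agent $a$, which is the number of its factors stranded there. Every job starts with zero heights, so the left side of (13) equals $\sum_{c,a}(\bar Q_a^c)^2/(2H_c)$.

Level $i$ has at most $mR/T_i$ jobs, and $H_i/T_i=1/P$. Using $Q\le Q^2/(2H)+H/2$, we get
$$\sum_{c,a}\bar Q_a^c\le\frac{6m^3R}P+\frac{\Lambda m^2R}{2P}\le\frac{7\Lambda m^3R}{P}\le\frac R{20m}.\qquad∎$$

## IV. Main Algorithms: Exact Delayed Bayesian Filtering

We now apply the algorithms of Section III to an unending stream of measurements, and then bound the bandwidth from below.

### A. Exact Filtering with Constant Bandwidth

Batch $b\ge1$ consists of instants $(b-1)K+1,\dots,bK$. Its computation begins at step $bK+1$. Besides the topology lists, a header holds only the tags of the pdfs sent with it, which take $O(\log K)$ bits.

**Theorem 6** *(Exact Filtering on Bidirectional Graphs).* *Under Assumptions 1–3 with bidirectional links, there is a deterministic filter that is exact with delay $\exp(O(\log^3m))$ and sends at most three pdfs per time step over each link in each direction.*

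*Proof:* Apply Algorithm 2 to every batch. When batch $b$ is complete, agent 1 advances $\mathcal F_{(b-1)K}$ to $\mathcal F_{bK}$ by (1), and floods the result in $m$ rounds. By Theorem 5, all of this ends by step $(b+3)K$. At most three batches are therefore active at once, and each uses one pdf per link direction.

We may take $\tau(k)=K\max(0,\lfloor k/K\rfloor-3)$. By (5) and (7), the delay is at most
$$4K\le2P^{4\Lambda+1}=\exp(O(\log^3m)).\qquad∎$$

Unlike the BCF, this filter may send different pdfs to different neighbors. An agent of degree $\delta$ transmits up to $3\delta$ pdfs per step. The next theorem limits the total transmitted by each agent.

**Theorem 7** *(Exact Filtering on SC Digraphs).* *Under Assumptions 1–3, there is a deterministic filter that is exact with delay $O(m^{12}2^m)$, in which each agent transmits at most one pdf per time step.*

*More generally, let $g\ge3m$ be an integer and allow headers of $O(m^3+\log g)$ bits. Then the same holds with delay $8m^9g^32^m$, and each agent transmits on average at most $1-1/m+2/g$ pdfs per step.*

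*Proof:* Apply Algorithm 1 to every batch. Afterward, agents $1,\dots,m$ take turns. Each advances the posterior through its own block by (1) and floods the result. This takes $m^2\le nm$ further rounds.

The whole computation takes at most $n(F+3m)\le n(F+g)=K$ rounds, so batches do not overlap. Each agent transmits at most $n(F+2m)$ pdfs per batch, and
$$\frac{n(F+2m)}K=1-\frac1m+\frac2g.$$
With $\tau(k)=K\max(0,\lfloor k/K\rfloor-1)$, the delay is at most $2K\le8m^9g^32^m$. The first claim is the case $g=3m$. ∎

**Remark 1.** Section III uses only that multiplication is commutative and associative. It therefore applies equally to sums, maxima and set intersections. If the log-likelihoods are finite and are rounded once to a common grid, then every factor is an exact sum of grid values. Combining the likelihoods then adds no further error, however many hops the factors travel. □

### B. Lower Bound on the Bandwidth

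A pdf on $N$ states consists of $N-1$ free real numbers. Some regularity is needed for a lower bound, since one real number can otherwise encode many. Call a protocol *smooth* if it has the following two properties.

- Its transmission schedule does not depend on the measurements.
- Every number an agent transmits or outputs is a twice continuously differentiable function of its measurements and the numbers it has received.

For the model in the next proof, the filters of Theorems 6 and 7 are smooth on every fixed graph sequence.

**Theorem 8** *(Necessary Bandwidth).* *For every $N\ge3$, there is a model on $N$ states satisfying Assumption 1 with the following property. On any fixed graph sequence, a smooth filter that is exact with delay $D$ transmits at least*
$$(m-1)(N-2)(k-D)-1$$
*real numbers during the first $k>D$ steps. A broadcast number is counted once.*

*Proof:* Let $\mathcal X=\{0,\dots,N-1\}$, with the uniform prior. State 0 is absorbing, and every other state jumps uniformly within $\{1,\dots,N-1\}$. Each agent observes the coordinate vector of $\mathbb R^N$ indexed by the state, plus standard Gaussian noise. Thus $\mathcal L_s^j(x)\propto\exp(\boldsymbol z_s^j[x])$.

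Write $\tau=\tau(k)$. Fix all measurements after time $\tau$, and set $\boldsymbol z_s^j[0]=\boldsymbol z_s^j[N-1]=0$ for $s\le\tau$. The remaining data of agent $j$ form a vector $h^j\in\mathbb R^q$, with $q=(N-2)\tau$. By (1),

$$
\ln\frac{1-\mathcal F_\tau(0)}{\mathcal F_\tau(0)}
=\text{const}+\sum_{s=1}^\tau\ln\Big(1+\sum_{x=1}^{N-2}\exp\sum_{j=1}^m\boldsymbol z_s^j[x]\Big)
=:\varphi\Big(\sum_jh^j\Big). \tag{14}
$$

The Hessian $\Omega$ of $\varphi$ at zero is positive definite. Indeed, its diagonal blocks have the form $\operatorname{diag}(p)-pp^T$, where the entries of $p$ are positive and sum to less than one.

Let agent 1 transmit (14) as one extra final number. Let $b_j$ count the numbers transmitted by agent $j$, including this one. Each has the form $\psi(h^j,y)$, where $y$ lists numbers received earlier. Evaluate all derivatives at the execution with $h^1=\dots=h^m=0$. Let $\mathcal T_j$ be the common kernel of the partial derivatives $\partial\psi/\partial h^j$ of the numbers sent by $j$. Then $\dim\mathcal T_j\ge q-b_j$.

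Take $i\ne j$, $u\in\mathcal T_i$ and $v\in\mathcal T_j$. Set $h^i=\alpha u$ and $h^j=\beta v$, and leave the other vectors at zero. We claim that $\partial_\alpha$, $\partial_\beta$ and $\partial_\alpha\partial_\beta$ of every transmitted number vanish at $\alpha=\beta=0$.

Argue by induction on the order of transmission. The first derivatives vanish by the choice of $u$ and $v$ and the induction hypothesis. For a number sent by agent $\ell$, the only term of the mixed derivative that contains no derivative of $y$ is
$$\frac{\partial^2\psi}{\partial(h^\ell)^2}\big[\partial_\alpha h^\ell,\ \partial_\beta h^\ell\big].$$
It vanishes because no agent's data depend on both parameters. This proves the claim.

Applied to (14), the claim gives $u^T\Omega v=0$. The subspaces $\mathcal T_j$ are thus pairwise orthogonal for a positive definite form, so their dimensions sum to at most $q$. Hence $\sum_jb_j\ge(m-1)q$. Removing the extra number and using $\tau\ge k-D$ completes the proof. ∎

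Dividing by $mk(N-1)$ and letting $k\to\infty$ gives a lower bound of
$$\Big(1-\frac1m\Big)\frac{N-2}{N-1}$$
pdfs per agent per step. As $N\to\infty$, this matches Theorem 7. On a fixed tree, the bound also forces an average of $(N-2)/(N-1)$ pdfs per link per step. The bandwidth in Theorem 6 is therefore optimal among smooth filters up to a constant factor.

## V. Illustrative Example

This hand calculation shows why Algorithm 2 uses many levels. Take $m=33$, the size of the sensor network in [1]. Place the agents at positions $0,\dots,32$ on a path whose links have unit price, so that $W=32$. The order that follows the path has cost 32.

Now rearrange the agents into another path with unit prices. Do this so that the old order first lists the odd positions, then the positions congruent to 2 modulo 4, and so on, ending with positions 16, 32 and 0. Each of the first five groups costs 16, and position 32 costs 32. The old order now costs $112=3.5W$. With $m=2^h+1$ agents, the same construction costs $(1+h/2)W$.

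A level whose window $L_i$ contains only the new path sees this larger cost. A level whose window contains both paths sees a cost of at most $W$, because the old links still count in its pseudometric. The rearrangement that harms one level thus creates shortcuts for the slower ones. Lemma 4 limits how often such shortcuts can be new.

## VI. Conclusion

We showed that agents who know their current out-neighbors can compute the delayed centralized posterior exactly, at constant pdf bandwidth, on every sequence of SC graphs. Bidirectional graphs allow three pdfs per link direction with quasi-polynomial delay. General digraphs allow one pdf per agent with exponential delay. The limiting rate $1-1/m$ cannot be improved by smooth protocols on large state spaces. None of these results needs slow dynamics, mixing, observability, or multiple exchanges within a time step.

The delay and memory bounds are impractically large, and the constants have not been optimized. We have not determined whether constant bandwidth is compatible with polynomial delay, or whether Theorem 6 extends to directed graphs.
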